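\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\epsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Zeroth-order Estimation of a Low-rank Hessian\\ at All Points Simultaneously}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matrix recovery determines a low-rank Hessian of $f:\R^n\to\R$ at one point from a number of function values that is linear in $n$. We prove that linearly many values determine the Hessian at every point of a ball. If $\nabla^2 f$ is Lipschitz and has rank at most $r$ on $\R^n$, then for any $\alpha>0$, $\mathcal{O}_{r,\alpha}(n\,\eps^{-2r-\alpha})$ nonadaptive function values recover it to operator norm error $\eps$, uniformly on the unit ball. The singular spaces may rotate from point to point, no fixed active subspace is assumed, and the tolerated evaluation error does not depend on $n$. If the Hessian has at most $p$ positive and $q$ negative eigenvalues, the exponent $2r$ becomes $p+q$, which is optimal. The proof shows that the difference of two such functions is controlled on the whole ball by its values on $\mathcal{O}(n)$ random spheres of dimension $p+q$. The results concern the number of function values, and the estimator is not claimed to be computationally efficient.
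\end{abstract}

\section{Introduction}

When an objective is available only through its values, its curvature has to be inferred from those values. \citet{WWY} showed that low rank makes this much cheaper. At a given point, $\mathcal{O}(nr^2\log^2 n)$ finite differences and a trace norm minimization recover an $n\times n$ Hessian of rank $r$. \citet{LPWY} reduced the count to $\mathcal{O}(nr)$, which is the order of the number of free parameters.

The motivation in \citep{WWY} goes beyond one point. The Hessian may be needed anywhere in the domain, and its singular space moves with the point. This is their reason for rejecting incoherence assumptions. Their estimator, however, starts afresh at each point, and a ball in $\R^n$ contains exponentially many well-separated points. We ask how many function values are needed to learn the whole \emph{Hessian field} $x\mapsto\nabla^2f(x)$, so that any later request can be answered without evaluating $f$ again. For fixed rank and accuracy, the answer is $\Theta(n)$, the same order as for a single Hessian.

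Below we formulate the problem, explain why known methods do not solve it, and list our results.

\subsection{Hessian Field Estimation as a Recovery Problem}

We consider $C^2$ functions $f:\R^n\to\R$ such that
\begin{align}
\|\nabla^2f(x)-\nabla^2f(y)\|\le\|x-y\|\qquad\text{for all }x,y\in\R^n. \label{eq:lip}
\end{align}
Let $\F_r$ consist of those whose Hessian has rank at most $r$ at every point of $\R^n$. Up to scaling, these are Assumptions 1 and 2 of \citet{LPWY}. Let $\F_{p,q}$ consist of those whose Hessian has at most $p$ positive and at most $q$ negative eigenvalues at every point. Thus $\F_r\subset\F_{r,r}$ and $\F_{p,q}\subset\F_{p+q}$.

From $M$ values of $f$, taken anywhere in $\R^n$, we want a matrix field $\wh H$ with
\begin{align}
\sup_{\|x\|\le1}\|\wh H(x)-\nabla^2f(x)\|\le\eps. \label{eq:goal}
\end{align}
For Lipschitz constant $\rho$ and a ball of radius $R$, rescaling replaces $\eps$ by $\eps/(\rho R)$.

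\subsection{Existing Recovery Methods}

Smoothness alone leads to a cost exponential in $n$ for uniform approximation \citep{NW}. Two families of methods exploit low rank, and neither removes this cost for (\ref{eq:goal}).

\textbf{(M1) Pointwise matrix recovery.} Rank-one measurements recover one matrix from $\mathcal{O}(nr)$ observations \citep{CZ,KRT,LPWY}. The same directions work for all matrices of rank $r$, but the function values must be collected again at each point. Covering the unit ball in this way takes at least $\eps^{-n}$ points.

\textbf{(M2) Recovery of an active subspace.} If $f(x)=g(Ax)$ for a fixed $r\times n$ matrix $A$, one can learn $A$ under a nondegeneracy condition and then approximate $g$ \citep{FSV,TC}. A low-rank Hessian does not imply this form. For a bump function $\chi$ supported in the unit disc, the function
\begin{align*}
f(x)=\sum_{j=2}^n\chi(x_1-3j,\,x_j)
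\end{align*}
has a Hessian of rank at most two everywhere, while the ranges of its Hessians span $\R^n$.

\subsection{Our Contribution}

\begin{itemize}
\item For $f\in\F_{p,q}$, $k=p+q$ and any $\alpha>0$, we achieve (\ref{eq:goal}) with $\mathcal{O}_{k,\alpha}(n\,\eps^{-k-\alpha})$ nonadaptive function values. The same data recover $f$ and $\nabla f$ on the ball. Each value may be wrong by an amount of order $\eps^3$, whatever the dimension. For $\F_r$ the result holds with $k=2r$.
\item For $p,q\ge1$, neither the power of $n$ nor the exponent $k$ can be lowered, even by adaptive algorithms. For $\F_r$, a constant multiple of $n\eps^{-(r-1)}+\eps^{-r}$ values is necessary.
\item Our query points have norm of order $\sqrt n$. Long steps are unavoidable: any method with polynomially many queries must go out to distance $\Omega(\sqrt{n/\log n})$.
\item If the rank bound is relaxed to a trace norm bound, linearly many values still suffice, but the dependence on the accuracy becomes $\exp(\Theta(\eps^{-3}))$.
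\end{itemize}

\subsection{Prior Arts on Degenerate Hessians}

Low rank or small trace of the Hessian has been used to accelerate local optimization \citep{YYFL,LPWY,CST}. These methods learn about $f$ along one trajectory. To our knowledge, no earlier work gives uniform recovery with a cost linear in $n$ from a pointwise rank bound.

Our proof uses several known ideas. Lemma \ref{lem:leaf} is the classical ruling of hypersurfaces with degenerate Gauss map \citep{CL,HN}. The induction in Lemma \ref{lem:flat} is modeled on the proof that small certificates yield shallow decision trees \citep{BI,BdW}. Lemma \ref{lem:max} is an elementary form of the maximum principle for branches of the Monge--Amp\`ere equation \citep{HL}. The need for long steps comes from the hidden cap construction for ridge functions \citep{MUV}.

\section{Notations and Conventions}

For matrices, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. For vectors, $\|\cdot\|$ is the Euclidean norm. For a symmetric tensor $T$ of order three, $\|T\|_2$ is the Euclidean norm of its entries, and $T[v]$ is the matrix obtained by contracting one index with $v$. The Laplacian is $\Delta$.

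The sphere $\Sph^k\subset\R^{k+1}$ is covered by $2(k+1)$ charts $\pi:[-1,1]^k\to\Sph^k$. Each chart inserts $+1$ or $-1$ in one of the $k+1$ positions and then normalizes. When $1/\delta$ is an integer, $\Theta_\delta\subset\Sph^k$ is the union of the images of the grid $(\delta\mathbb{Z})^k\cap[-1,1]^k$. Given a Sobolev exponent $s\ge k+1$ and a function $\phi$ on $\Sph^k$, put
\begin{align*}
\|\phi\|_W:=\sum_\pi\|\phi\circ\pi\|_{W^{3,s}((-1,1)^k)},\qquad [\phi]:=\inf_Q\|\phi-Q\|_W ,
\end{align*}
where $Q$ ranges over polynomials of degree at most two on $\R^{k+1}$. Then $[\,\cdot\,]$ is a seminorm.

The positive constants $C$ and $c$ may change from line to line. They may depend on $k$ (or $r$) and $\alpha$, and they never depend on $n$, $\eps$ or $f$.

\section{Main Results}

We first describe the measurements. Fix $p,q$ with $k:=p+q\ge1$, and fix $\alpha>0$. Choose $s\ge k+1$ so large that $3k/(3-k/s)\le k+\alpha$, and let
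\begin{align*}
m:=k(2k+1)+1 .
\end{align*}
Draw independent standard Gaussian matrices $G_1,\dots,G_L\in\R^{n\times m}$. For $J\subset\{1,\dots,m\}$ with $|J|=k+1$, let $G_{i,J}$ consist of the columns of $G_i$ indexed by $J$. For a scale $\kappa>0$ and a function $g$ on $\R^n$, write
\begin{align*}
g_{i,J}(\theta):=g(\kappa\,G_{i,J}\,\theta),\qquad\theta\in\Sph^k .
\end{align*}
We observe approximations $Y_{i,J}(\theta)$ of $f_{i,J}(\theta)$ for all $i$, all $J$ and all $\theta\in\Theta_\delta$. The observations with a given $i$ form \emph{block} $i$. The total number of function values is $M\le CL\delta^{-k}$.

Given $\eta,\Lambda>0$, say that $g$ \emph{fits} block $i$ if, for every $J$,
\begin{align*}
\max_{\theta\in\Theta_\delta}|g_{i,J}(\theta)-Y_{i,J}(\theta)|\le\eta\qquad\text{and}\qquad[g_{i,J}]\le\Lambda .
\end{align*}
The estimator is $\wh H=\nabla^2g$, where $g$ is any solution of the feasibility problem
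\begin{align}
\text{find }g\in\F_{p,q}\text{ that fits at least }3L/4\text{ blocks}. \label{eq:program}
\end{align}

\begin{theorem}\label{thm:main}
There are constants $\kappa,\Lambda,C,c$, depending only on $k$ and $\alpha$, with the following property. For every $n$ and $\eps\in(0,1]$, set $\eta=c\eps^3$. One can choose $L$ and $\delta$ with
\begin{align*}
M\le C\,n\,\eps^{-k-\alpha}
\end{align*}
so that, for each $f\in\F_{p,q}$, the following holds with probability at least $1-e^{-2n}$ over $G_1,\dots,G_L$.

Whenever all observation errors are at most $\eta$ on at least $9L/10$ blocks, the function $f$ solves (\ref{eq:program}), and every solution $g$ satisfies
\begin{align*}
|g(x)-f(x)|\le\eps^3,\qquad\|\nabla g(x)-\nabla f(x)\|\le\eps^2,\qquad\|\nabla^2g(x)-\nabla^2f(x)\|\le\eps
\end{align*}
for all $x$ with $\|x\|\le1$.
\end{theorem}

The theorem covers a plain rank bound, and also random noise.

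\begin{corollary}\label{cor:rank}
Let $f\in\F_r$, $\eps\in(0,1]$ and $\alpha>0$. Suppose that each evaluation carries independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$. Then
\begin{align*}
C\,n\,\eps^{-2r-\alpha}\left(1+\sigma^2\eps^{-6}\log(2/\eps)\right)
\end{align*}
nonadaptive evaluations give a field $\wh H$ of rank at most $r$ that satisfies (\ref{eq:goal}) with probability at least $1-e^{-n}$.
\end{corollary}

For the lower bounds we allow adaptive randomized algorithms with exact function values. Such an algorithm \emph{succeeds on} a class if it achieves (\ref{eq:goal}) with probability at least $2/3$ for each member of the class.

\begin{theorem}\label{thm:lower}
Let $\eps\le c$ and $n\ge C$, and consider an algorithm that makes at most $M$ queries.
\begin{enumerate}
\item[(a)] If it succeeds on $\F_r$ with $r\ge1$, then $M\ge c\,(n\eps^{-(r-1)}+\eps^{-r})$.
\item[(b)] If it succeeds on $\F_{p,q}$ with $p,q\ge1$, then $M\ge c\,(n\eps^{-(k-2)}+\eps^{-k})$.
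\item[(c)] If it succeeds on $\F_1$ and all its queries have norm at most $R$, then $M\ge\frac13e^{n/(8R^2)}$.
\end{enumerate}
\end{theorem}

At a single point, the trace norm is an effective substitute for the rank. For the whole field it is much weaker, as the next result shows. The proof is in the Appendix.

\begin{proposition}\label{prop:trace}
Let $\mathcal T$ be the class of functions satisfying (\ref{eq:lip}), $|f(0)|\le1$, $\|\nabla f(0)\|\le1$ and $\sup_x\|\nabla^2f(x)\|_1\le1$. For $\eps\in(0,1]$, a nonadaptive algorithm with $n\exp(C\eps^{-3})$ queries succeeds on $\mathcal T$. If $\eps\le c$ and $n\ge\eps^{-3}$, every algorithm that succeeds on $\mathcal T$ needs $\exp(c\eps^{-3})$ queries. Here $C$ and $c$ are absolute constants.
\end{proposition}

We now prove Theorem \ref{thm:main} and Corollary \ref{cor:rank}, and then Theorem \ref{thm:lower}.

\subsection{Preparations}

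The first lemma is classical. The Appendix gives a proof under our regularity assumption.

\begin{lemma}\label{lem:leaf}
Let $h:\R^n\to\R$ have a Lipschitz Hessian, and let $y$ be a point at which the rank of $\nabla^2h$ is maximal over $\R^n$. Put $K=\ker\nabla^2h(y)$. Then $\ker\nabla^2h(z)=K$ for every $z\in y+K$.
\end{lemma}

Lemma \ref{lem:leaf} says nothing about points of lower rank, and these may fill most of the space. The next lemma covers every point.

\begin{lemma}\label{lem:flat}
Let $h:\R^n\to\R$ have a Lipschitz Hessian of rank at most $d$ everywhere. Then every $x\in\R^n$ lies in an affine subspace of codimension at most $d(d+1)/2$ on which $h$ is affine.
\end{lemma}

\begin{proof}
We use induction on $d$, for all $n$ at once. The case $d=0$ is clear. Let $d\ge1$. We may assume that rank $d$ is attained at some point $y_0$. Put $K_0=\ker\nabla^2h(y_0)$.

We claim that for every $y\in\R^n$, the quadratic form $\nabla^2h(y)$ restricted to $K_0$ has rank at most $d-1$. Suppose that it has rank $d$, and let $K=\ker\nabla^2h(y)$. Then $K$ has codimension $d$ in $\R^n$. Also $\nabla^2h(y)K_0$ has dimension $d$, so $K\cap K_0$ has codimension $d$ in $K_0$. Therefore $K+K_0=\R^n$, and the affine subspaces $y+K$ and $y_0+K_0$ share a point. By Lemma \ref{lem:leaf}, the kernel of the Hessian at that point equals both $K$ and $K_0$. Hence $K=K_0$ and the restricted form is zero, a contradiction.

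So the restriction of $h$ to $x+K_0$ has a Lipschitz Hessian of rank at most $d-1$ everywhere. The induction hypothesis, applied inside $x+K_0$, gives an affine subspace through $x$ of total codimension at most $d+(d-1)d/2=d(d+1)/2$.
\end{proof}

Next we move a maximum from an $m$-dimensional polytope to a $k$-dimensional sphere.

\begin{lemma}\label{lem:max}
Let $m\ge k+1$, and let $\phi\in C^2(\R^m)$ have a Hessian with at most $k$ negative eigenvalues at every point. If $\sum_j|a_j|\le1$, then $\phi(a)\le\phi(\theta)$ for some unit vector $\theta$ with at most $k+1$ nonzero entries.
\end{lemma}

\begin{proof}
Let $t>0$ and $\psi(b)=\phi(b)+t\|b\|^2$. At each point, $\nabla^2\psi$ is positive definite on a subspace of codimension at most $k$. Hence the restriction of $\psi$ to an affine subspace of dimension greater than $k$ has no local maximum.

A maximizer of $\psi$ over the cross-polytope $\{b:\sum_j|b_j|\le1\}$ lies in the relative interior of some face, and that face must have dimension at most $k$. It is a simplex with at most $k+1$ vertices, so it lies in the Euclidean unit ball of a coordinate subspace of dimension $k+1$. For the same reason, the maximum of $\psi$ over this ball is attained on its boundary sphere. Thus $\phi(a)\le\max_\theta\phi(\theta)+t$, where $\theta$ ranges over the compact set in the statement. Let $t\to0$.
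\end{proof}

Finally, standard interpolation passes from the grid to the sphere. The proof is in the Appendix.

\begin{lemma}\label{lem:grid}
If $\delta\le c$, then every continuous $\phi$ on $\Sph^k$ with $\|\phi\|_W<\infty$ satisfies
\begin{align*}
\max_{\Sph^k}|\phi|\le C\max_{\Theta_\delta}|\phi|+C\delta^{3-k/s}[\phi].
\end{align*}
\end{lemma}

\subsection{The High Level Roadmap}

We will show that, for suitable constants $\kappa$ and $\Lambda$ and for $L\ge Cn$, each of the following statements holds with probability at least $1-e^{-3n}$.
\begin{itemize}
\item \textbf{(A1):} For every difference $h$ of two members of $\F_{p,q}$ and every $x$ with $\|x\|\le2$, at least $3L/4$ indices $i$ satisfy
\begin{align*}
h(x)\le\max_J\max_{\theta\in\Sph^k}h_{i,J}(\theta).
\end{align*}
\item \textbf{(A2):} For the given $f\in\F_{p,q}$, at least $9L/10$ indices $i$ satisfy $\max_J[f_{i,J}]\le\Lambda$.
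\end{itemize}
Statement \textbf{(A1)} plays the role of the null space property in matrix recovery. It holds for all $h$ simultaneously, which is needed because a solution of (\ref{eq:program}) depends on the measurements. Statement \textbf{(A2)} says that $f$ has bounded smoothness on the random spheres, although their radii in $\R^n$ are of order $\sqrt n$.

\begin{proof}[Proof of Theorem \ref{thm:main} from \textbf{(A1)} and \textbf{(A2)}]
Take $L=\lceil Cn\rceil$ and $1/\delta=\lceil C\eps^{-3/(3-k/s)}\rceil$. The choice of $s$ gives $M\le Cn\eps^{-k-\alpha}$. Both statements hold with probability at least $1-2e^{-3n}\ge1-e^{-2n}$. By \textbf{(A2)} and the assumption on the errors, $f$ fits at least $4L/5$ blocks, so it solves (\ref{eq:program}).

Let $g$ be any solution, let $h=g-f$, and let $\|x\|\le2$. Since $\frac14+\frac14+\frac15<1$, some block $i$ satisfies the inequality in \textbf{(A1)} and is fitted by both $g$ and $f$. For this block and every $J$, we have $|h_{i,J}|\le2\eta$ on $\Theta_\delta$ and $[h_{i,J}]\le2\Lambda$. Lemma \ref{lem:grid} gives
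\begin{align*}
h(x)\le C\eta+C\Lambda\delta^{3-k/s}\le\eps^3/12,
\end{align*}
once the constants in $\eta$ and $\delta$ are chosen suitably. The same argument applies to $-h$. Hence $|h|\le\eps^3/12$ on the ball of radius two.

Now let $\|x\|\le1$ and $\|u\|=1$. The Hessian of $h$ is $2$-Lipschitz, so Taylor's theorem yields
\begin{align}
|u^\top\nabla^2h(x)u|&\le\frac{|h(x+\eps u)+h(x-\eps u)-2h(x)|}{\eps^2}+\frac{2\eps}3\le\eps, \label{eq:second}\\
|\langle\nabla h(x),u\rangle|&\le\frac{|h(x+\eps u)-h(x-\eps u)|}{2\eps}+\frac{\eps^2}3\le\eps^2. \nonumber
\end{align}
Taking the supremum over $u$ finishes the proof.
\end{proof}

\subsection{The Concentration Arguments}

Lemma \ref{lem:flat} lets us replace the infinite-dimensional family of functions in \textbf{(A1)} by a family of subspaces with $\mathcal{O}(n)$ parameters. Put $m'=\min(m,n)$, and let $\mathcal U$ be the set of $n\times m'$ matrices with orthonormal columns. For an $m'\times m$ matrix, $\sigma_{\min}$ denotes the $m'$-th singular value.

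\begin{lemma}\label{lem:trans}
There are constants $\tau>0$ and $C$ such that the following holds for $L\ge Cn$, with probability at least $1-e^{-3n}$. For every $U\in\mathcal U$, at least $3L/4$ indices $i$ satisfy $\sigma_{\min}(U^\top G_i)\ge\tau$.
\end{lemma}

\begin{proof}
For fixed $U$, the matrices $U^\top G_i$ are independent standard Gaussian $m'\times m$ matrices. They have full rank almost surely. So there is $\tau>0$, depending only on $m$, with $\Pr(\sigma_{\min}(U^\top G_i)\ge2\tau)\ge9/10$. By Hoeffding's inequality, at least $4L/5$ indices satisfy this bound, except with probability $e^{-L/50}$.

Let $\nu=\tau/\sqrt{180m}$. The set $\mathcal U$ contains a $\nu$-net for $\|\cdot\|_2$ of size at most $(1+2\sqrt m/\nu)^{nm}\le e^{Cn}$. Apply the preceding bound to every point of this net. In addition, when $L\ge n$, the $n\times mL$ Gaussian matrix $\Gamma=[G_1\cdots G_L]$ satisfies $\|\Gamma\|\le3\sqrt{mL}$, except with probability $e^{-mL/2}$. For $L\ge Cn$, the total failure probability is at most $e^{-3n}$.

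Given $U\in\mathcal U$, choose a net point $U'$ with $\|U-U'\|_2\le\nu$. Then
\begin{align*}
\sum_{i=1}^L\|(U-U')^\top G_i\|_2^2\le\nu^2\|\Gamma\|^2\le\tau^2L/20 .
\end{align*}
Thus $\|(U-U')^\top G_i\|>\tau$ for at most $L/20$ indices. At least $4L/5-L/20=3L/4$ indices therefore have $\sigma_{\min}(U^\top G_i)\ge\tau$.
\end{proof}

\begin{lemma}\label{lem:A1}
Let $\kappa=2\sqrt m/\tau$. On the event in Lemma \ref{lem:trans}, statement \textbf{(A1)} holds.
\end{lemma}

\begin{proof}
Let $h=g-f$ with $f,g\in\F_{p,q}$, and let $\|x\|\le2$. The Hessian of $h$ has rank at most $2k$. By Lemma \ref{lem:flat}, $h$ is affine on an affine subspace through $x$ of codimension at most $k(2k+1)$. One more linear constraint makes it constant. So there is $U\in\mathcal U$ such that
\begin{align}
h(y)=h(x)\qquad\text{whenever }U^\top y=U^\top x. \label{eq:level}
\end{align}

Take any of the indices $i$ with $\sigma_{\min}(U^\top G_i)\ge\tau$. The system $\kappa U^\top G_ia=U^\top x$ has a solution with $\|a\|\le2/(\kappa\tau)=1/\sqrt m$, and hence $\sum_j|a_j|\le1$. Put $\phi(b)=h(\kappa G_ib)$. By (\ref{eq:level}), $\phi(a)=h(x)$.

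At each point, $\nabla^2g$ is positive semidefinite on a subspace of codimension at most $q$. Likewise $-\nabla^2f$ is positive semidefinite on a subspace of codimension at most $p$. Thus $\nabla^2h$ has at most $k$ negative eigenvalues, and so does $\nabla^2\phi$. Lemma \ref{lem:max} gives $\phi(a)\le\max_J\max_{\Sph^k}h_{i,J}$.
\end{proof}

We turn to \textbf{(A2)}. Condition (\ref{eq:lip}) by itself bounds a third derivative in a Gaussian direction only by a multiple of $n^{3/2}$. The rank bound and the symmetry of third derivatives remove this factor.

\begin{lemma}\label{lem:third}
Let $f\in\F_{p,q}$. At almost every point, $T=\nabla^3f$ exists, is symmetric, and satisfies
\begin{align*}
\|T\|_2\le4k,\qquad\|\nabla\Delta f\|\le2k .
\end{align*}
\end{lemma}

\begin{proof}
By Rademacher's theorem, $T$ exists almost everywhere. It agrees with the weak third derivative, so it is symmetric. Each $T[v]$ is a limit of difference quotients of Hessians. Hence it has rank at most $2k$ and operator norm at most $\|v\|$. In particular $|\langle\nabla\Delta f,v\rangle|=|\tr T[v]|\le2k\|v\|$.

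Write $T_j=T[e_j]$ and $S=\sum_jT_j^2$. Then $\tr S=\|T\|_2^2$. By symmetry of $T$,
\begin{align*}
v^\top Sv=\sum_j\|T_jv\|^2=\|T[v]\|_2^2\le2k\|v\|^2 .
\end{align*}
Let $X=T[z]$, where $z$ is standard Gaussian. Wick's formula and the inequality $\tr(T_iT_jT_iT_j)\le\tr(T_i^2T_j^2)$ give
\begin{align*}
\E\tr X^4\le3\tr S^2\le6k\|T\|_2^2 .
\end{align*}
Since $X$ has rank at most $2k$, we have $\|X\|_2^4\le2k\tr X^4$. Therefore
\begin{align*}
\|T\|_2^4=\left(\E\|X\|_2^2\right)^2\le\E\|X\|_2^4\le12k^2\|T\|_2^2 ,
\end{align*}
which gives $\|T\|_2\le4k$.
\end{proof}

We also need two known Gaussian inequalities. The first is the vector-valued Poincar\'e inequality. The second is the continuity of the Gaussian divergence, which follows from Meyer's inequalities.

\begin{theorem}[{\citealp[Theorem 2.2]{Pisier}; \citealp[Section 1.5]{Nualart}}]\label{thm:gauss}
Let $s\ge2$, and let $y$ be standard Gaussian in $\R^n$. Let $\Phi:\R^n\to\R^N$ be locally Lipschitz, with a derivative of polynomial growth. There is a constant $C_s$, independent of $n$ and $N$, such that
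\begin{align}
\E\|\Phi(y)-\E\Phi(y)\|^s\le C_s\,\E\|D\Phi(y)\|_2^s , \label{eq:poincare}
\end{align}
and, when $N=n$,
\begin{align}
\E|\langle y,\Phi(y)\rangle-\operatorname{div}\Phi(y)|^s\le C_s\,\E\left(\|\Phi(y)\|^s+\|D\Phi(y)\|_2^s\right). \label{eq:meyer}
\end{align}
\end{theorem}

\begin{lemma}\label{lem:smooth}
For $f\in\F_{p,q}$ and all $i,J$, we have $\E[f_{i,J}]\le C$, where $[f_{i,J}]$ is the seminorm of Section 2. Consequently there is a constant $\Lambda$ such that \textbf{(A2)} holds with probability at least $1-e^{-3n}$ when $L\ge Cn$.
\end{lemma}

\begin{proof}
The function $\kappa^{-3}f(\kappa\,\cdot)$ also belongs to $\F_{p,q}$, so we may take $\kappa=1$. Write $G=G_{i,J}$. Subtract a quadratic polynomial from $f$ to obtain a function $\wt f$ such that $\wt f$, $\nabla\wt f$ and $\wt H:=\nabla^2\wt f$ all have mean zero under the standard Gaussian measure. Then $\nabla^3\wt f=T$ and $[f_{i,J}]\le\|\wt f\circ G\|_W$.

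\textbf{Moments at a Gaussian point.} Let $y,z$ be independent standard Gaussian vectors. Call a random variable \emph{controlled} if its $s$-th absolute moment is at most $C$. We use the standard fact that the $L^s$ norm of a Gaussian polynomial of degree at most three is at most $C$ times its $L^2$ norm.

By Lemma \ref{lem:third} and successive applications of (\ref{eq:poincare}), the variables
\begin{align*}
\|\wt H(y)\|_2,\qquad\Delta\wt f(y),\qquad\|\nabla\wt f(y)\|,\qquad\wt f(y)
\end{align*}
are controlled. Given $y$, the three variables
\begin{align}
\langle\nabla\wt f(y),z\rangle,\qquad z^\top\wt H(y)z,\qquad z^\top T(y)[z]\,z \label{eq:tangent}
\end{align}
have second moments $\|\nabla\wt f\|^2$, $(\Delta\wt f)^2+2\|\wt H\|_2^2$ and $6\|T\|_2^2+9\|\nabla\Delta f\|^2$, respectively. Hence they are controlled too. We claim the same for
\begin{align}
\langle\nabla\wt f(y),y\rangle,\qquad y^\top\wt H(y)z. \label{eq:radial}
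\end{align}
For the first, apply (\ref{eq:meyer}) to $\Phi=\nabla\wt f$, whose divergence is $\Delta\wt f$. For the second, fix $z$ and apply (\ref{eq:meyer}) to $\Phi=\wt Hz$. Here $D\Phi=T[z]$ and $\operatorname{div}\Phi=\langle\nabla\Delta f,z\rangle$. Averaging over $z$ gives
\begin{align*}
\E|y^\top\wt H(y)z|^s\le C\,\E\left(\|\wt H(y)\|_2^s+\|T(y)\|_2^s+\|\nabla\Delta f(y)\|^s\right)\le C .
\end{align*}

\textbf{Derivatives along the sphere.} Fix a chart $\pi$ and a parameter $t$. The vector $y=G\pi(t)$ is standard Gaussian, so $T(y)$ exists almost surely. For each multi-index $\beta$ with $1\le|\beta|\le3$, write
\begin{align*}
\partial^\beta\pi(t)=c_\beta\,\pi(t)+w_\beta,\qquad w_\beta\perp\pi(t),\qquad|c_\beta|+\|w_\beta\|\le C .
\end{align*}
Since $\|\pi\|\equiv1$, we have $c_\beta=0$ when $|\beta|=1$. The vectors $Gw$ with $w\perp\pi(t)$ are jointly independent of $y$, and each is $\|w\|$ times a standard Gaussian vector.

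Expand a derivative of $\wt f(G\pi(t))$ of order at most three by the chain rule. Each term containing $T$ has three first derivatives of $G\pi$ as its arguments. Each term containing $\wt H$ has at least one first derivative as an argument. So $y$ never appears as an argument of $T$, and it appears at most once as an argument of $\wt H$. After polarization in the vectors $Gw$, the derivative is a linear combination of at most $C$ terms, with coefficients at most $C$. Each term is distributed as $\wt f(y)$ or as one of the variables in (\ref{eq:tangent}) and (\ref{eq:radial}). Hence the derivative is controlled, uniformly in $t$.

The function $\wt f\circ G\circ\pi$ has Lipschitz second derivatives, so its pointwise third derivatives are its weak derivatives. Integrating over $t$ and summing over the charts gives $\E\|\wt f\circ G\|_W\le C$.

Finally, Markov's inequality and a union bound over $J$ give a constant $\Lambda$ with $\Pr(\max_J[f_{i,J}]\le\Lambda)\ge19/20$. The blocks are independent. By Hoeffding's inequality, \textbf{(A2)} fails with probability at most $e^{-L/200}$.
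\end{proof}

Lemmas \ref{lem:A1} and \ref{lem:smooth} establish \textbf{(A1)} and \textbf{(A2)}, which completes the proof of Theorem \ref{thm:main}.

\begin{proof}[Proof of Corollary \ref{cor:rank}]
Use Theorem \ref{thm:main} with $p=q=r$. At each point, average $1+\lceil C\sigma^2\eps^{-6}\log(2/\eps)\rceil$ evaluations. A block has at most $C\eps^{-2r-\alpha}$ points, so all its errors are at most $\eta$ with probability at least $19/20$. By Hoeffding's inequality, this happens on at least $9L/10$ blocks, except with probability $e^{-L/200}\le e^{-3n}$. On the resulting event $f$ solves (\ref{eq:program}), so we may choose a solution in $\F_r$. The total failure probability is at most $e^{-2n}+e^{-3n}\le e^{-n}$.
\end{proof}

\subsection{The Lower Bounds}

Several of the lower bounds rest on the same observation.

\begin{lemma}\label{lem:needle}
Suppose that a class contains a function $f_0$ and a random function $f_\omega$, with $\sup_{\|x\|\le1}\|\nabla^2f_\omega(x)-\nabla^2f_0(x)\|>2\eps$ for every $\omega$. Suppose also that $\Pr(f_\omega(x)\ne f_0(x))\le\gamma$ for every permitted query $x$. Then an algorithm that succeeds on the class needs $M\ge1/(3\gamma)$.
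\end{lemma}

\begin{proof}
Run the algorithm on $f_0$ and on $f_\omega$ with the same internal randomness. The runs coincide with probability at least $1-M\gamma$, and no output is correct for both functions. So the failure probability on $f_\omega$ is at least $2/3-M\gamma$. This must be at most $1/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In each dimension needed below, fix a smooth function $\chi$ supported in the open unit ball. Choose it to satisfy (\ref{eq:lip}) and to have second derivative $c_0>0$ at the origin in the last coordinate. Then $\|\nabla^2\chi\|\le1$. Put $\ell=20\eps/c_0$, which is at most one for small $\eps$. The unit ball of $\R^j$ contains $K\ge(3\ell)^{-j}$ points $z_1,\dots,z_K$ at mutual distances at least $3\ell$, with $K=1$ when $j=0$.

\textbf{The terms $\eps^{-r}$ and $\eps^{-k}$.} Let $z$ denote the first $j$ coordinates. For (a), take $j=r$ and $f_0=0$. For (b), take $j=k$, and let $f_0$ be a quadratic form in $z$ whose Hessian has $p$ eigenvalues $2$ and $q$ eigenvalues $-2$. The functions
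\begin{align*}
f_a=f_0+\ell^3\chi\big((z-z_a)/\ell\big),\qquad a=1,\dots,K,
\end{align*}
belong to the class. Their perturbations have disjoint supports, and each changes the Hessian at $(z_a,0)$ by at least $20\eps$. Lemma \ref{lem:needle}, with $a$ uniform, gives $M\ge K/3$.

\textbf{The terms linear in $n$.} Write $x=(z,w)\in\R^j\times\R^{n'}$, where $n'=n-j\ge12$. For (a), take $j=r-1$ and $Q=0$. For (b), take $j=k-2$, and let $Q$ be a quadratic form whose Hessian has $p-1$ eigenvalues $2$ and $q-1$ eigenvalues $-2$. Draw independent uniform unit vectors $u_1,\dots,u_K\in\R^{n'}$, and set
\begin{align*}
f(z,w)=Q(z)+\ell^3\sum_{a=1}^K\chi\left(\frac{z-z_a}{\ell},\frac{\langle u_a,w\rangle}{\ell}\right).
\end{align*}
The summands have separated supports, so (\ref{eq:lip}) holds. At each point, the range of the Hessian lies in $\R^j\oplus\operatorname{span}(u_a)$ for some $a$. In case (a), this gives $f\in\F_r$. In case (b), the $z$-block has $p-1$ positive and $q-1$ negative eigenvalues, so interlacing gives $f\in\F_{p,q}$.

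The $w$-block of $\nabla^2f(z_a,0)$ is $20\eps\,u_au_a^\top$. Let $\wh u_a$ be a top unit eigenvector of the symmetrized $w$-block of $\wh H(z_a,0)$. If (\ref{eq:goal}) holds, then $\langle\wh u_a,u_a\rangle^2\ge9/10$.

A value $f(z,w)$ depends on $u_a$ only when $\|z-z_a\|<\ell$, and then only through $\langle u_a,w\rangle$. Suppose that $M\le Kn'/100$. For some $a$, the expected number of queries with $\|z-z_a\|<\ell$ is at most $n'/100$. So there are more than $n'/10$ of them with probability at most $1/10$.

Reveal all the other vectors, and stop the algorithm if it tries to exceed this budget. What remains is a procedure that estimates $u_a$ from $\lfloor n'/10\rfloor$ adaptive linear measurements, which we may take to be orthonormal. Let $P$ project onto their span. After each measurement, the unobserved component of $u_a$ is conditionally uniform on a sphere in the orthogonal complement. By induction, each measurement has second moment $1/n'$. Consequently
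\begin{align*}
\E\langle\wh u_a,u_a\rangle^2\le\E\|Pu_a\|^2+\frac{10}{9n'}\le\frac15 .
\end{align*}
By Markov's inequality, the original algorithm achieves (\ref{eq:goal}) with probability at most $\frac1{10}+\frac29<\frac23$. Hence $M>Kn'/100$, which completes (a) and (b).

\textbf{The query radius.} Let $f_0=0$ and $f_u(x)=\frac16(\langle u,x\rangle-\frac12)_+^3$, where $u$ is a uniform unit vector. Both belong to $\F_1$, and $\|\nabla^2f_u(u)\|=\frac12>2\eps$. For $\|x\|\le R$, the spherical cap bound gives $\Pr(\langle u,x\rangle>\frac12)\le e^{-n/(8R^2)}$. Lemma \ref{lem:needle} proves (c).
\end{proof}

\section{Conclusion}

For fixed rank and accuracy, learning a low-rank Hessian on a whole ball takes $\Theta(n)$ function values, even when the singular spaces move with the point. The dependence on the accuracy is polynomial. Its exponent is $p+q$ when the Hessian has at most $p\ge1$ positive and $q\ge1$ negative eigenvalues.

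Three questions remain open. First, our bounds do not determine the joint dependence on $n$ and $\eps$, and for $\F_r$ they only place the exponent of $1/\eps$ between $r$ and $2r$. Second, Lemma \ref{lem:flat} uses the rank bound on all of $\R^n$, and we do not know whether a bound on the ball containing the queries is enough. Third, we do not know a polynomial time estimator with the guarantee of Theorem \ref{thm:main}.

\appendix

\section{Auxiliary Proofs}

\begin{proof}[Proof of Lemma \ref{lem:leaf}]
Write $H=\nabla^2h$. Let $\Omega$ be the open set on which $H$ has its maximal rank $d$. The orthogonal projection $P(z)$ onto $\ker H(z)$ is locally Lipschitz on $\Omega$, because the $d$ nonzero eigenvalues are locally bounded away from zero.

\textbf{The local statement.} Apply the constant rank theorem to the $C^1$ map $\nabla h$ near a point $z\in\Omega$. Its local image is a $d$-dimensional manifold, whose tangent space at $\nabla h(z')$ is the range of $H(z')$. So this range is constant along the local fiber through $z$. Since $H$ is symmetric, the kernel is constant there too. The kernel is the tangent space of the fiber, so the fiber is an open piece of $z+\ker H(z)$.

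Now take a segment in $\Omega$ that starts at $z$ in a direction from $\ker H(z)$. The set of its points at which the kernel equals $\ker H(z)$ is closed by continuity of $P$, and open by the local statement. Hence the kernel is constant along the whole segment, and so is $\nabla h$.

\textbf{Such segments never leave $\Omega$.} Let $v\in K$. Suppose that $t_*<\infty$ is the first positive time with $y+t_*v\notin\Omega$. Fix $w\in\R^n$, and put $y_j=y+w/j$ and $v_j=P(y_j)v$. The sequence $j(v_j-v)$ is bounded, so it converges to some $w'$ along a subsequence.

For fixed $t<t_*$ and large $j$, the segment from $y_j$ to $y_j+tv_j$ lies in $\Omega$. Therefore
\begin{align*}
\nabla h(y_j+tv_j)-\nabla h(y+tv)=\nabla h(y_j)-\nabla h(y).
\end{align*}
Multiplying by $j$ and passing to the limit gives $H(y+tv)(w+tw')=H(y)w$. By continuity, this also holds at $t=t_*$. As $w$ was arbitrary, the range of $H(y+t_*v)$ contains the range of $H(y)$. So $y+t_*v\in\Omega$, a contradiction.
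\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:grid}]
In each chart, divide $[-1,1]^k$ into cubes of side $2\delta$. On each cube, interpolate $\phi\circ\pi$ at its $3^k$ grid points by a tensor product of quadratics. The interpolant is bounded by $C$ times the largest grid value. By the Bramble--Hilbert estimate \citep[Section 3.1]{Ciarlet}, its uniform error is at most $C\delta^{3-k/s}\|\phi\circ\pi\|_{W^{3,s}}$. Hence
\begin{align}
\max_{\Sph^k}|\phi|\le C\max_{\Theta_\delta}|\phi|+C\delta^{3-k/s}\|\phi\|_W. \label{eq:BH}
\end{align}
The restrictions of quadratic polynomials to $\Sph^k$ form a finite-dimensional space, so $\|Q\|_W\le C\max_{\Sph^k}|Q|$. The Sobolev embedding gives $\max_{\Sph^k}|\phi-Q|\le C\|\phi-Q\|_W$. Together these imply $\|\phi\|_W\le C[\phi]+C\max_{\Sph^k}|\phi|$. Substitute this into (\ref{eq:BH}). For $\delta\le c$, the last term can be absorbed into the left side.
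\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:trace}]
\textbf{Upper bound.} Let $t=\eps^3/48$, let $z$ be standard Gaussian, and put $f_t(x)=\E f(x+\sqrt t\,z)$. Since $|\Delta f|\le1$, the heat equation gives $|f_t-f|\le t/2$. A shift of the Gaussian measure gives
\begin{align*}
f_t(x)=\E\left(f(\sqrt t\,z)\,e^{u(x,z)}\right),\qquad u(x,z)=\frac{\langle x,z\rangle}{\sqrt t}-\frac{\|x\|^2}{2t}.
\end{align*}

The function $f_t-f$ is bounded by $1/2$ and its Hessian has norm at most $2$, so its gradient has norm at most $2$. Thus $|\E f(\sqrt t\,z)|\le2$ and $\|\E\nabla f(\sqrt t\,z)\|\le3$. Two applications of (\ref{eq:poincare}), with $\|\nabla^2f\|_2\le1$, give $\E f(\sqrt t\,z)^4\le C$. For $\|x\|\le2$ we have $\E e^{4u(x,z)}\le e^{24/t}$. So the integrand above has second moment at most $Ce^{12/t}$. Clipping it to $[-B,B]$, with $B=Ce^{12/t}/t$, changes its mean by at most $t/2$.

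Let $\wh f(x)$ be the average of the clipped integrand over $M$ independent copies of $z$. This uses $M$ values of $f$, the same ones for all $x$. For any real $a$, the clipped version of $u\mapsto ae^u$ is $B$-Lipschitz. Symmetrization and the contraction principle \citep[Theorem 4.12]{LT} give
\begin{align*}
\E\sup_{\|x\|\le2}|\wh f(x)-\E\wh f(x)|\le\frac{CB}{\sqrt M}\left(\sqrt{\frac nt}+\frac1t\right).
\end{align*}
The right side is at most $t/3$ when $M\ge ne^{C/t}$. So with probability at least $2/3$, we have $|\wh f-f|\le2t$ on the ball of radius two. Output the Hessian of any $g\in\mathcal T$ with $|\wh f-g|\le2t$ on that ball. Then $|g-f|\le\eps^3/12$ there, and (\ref{eq:second}) proves (\ref{eq:goal}).

\textbf{Lower bound.} Fix smooth, compactly supported functions $\chi,\psi$ on $\R$ with $\chi''(0)=1$, $\psi(0)=1$, and $\psi=0$ on $[1/16,\infty)$. For $\ell\in(0,1]$, let $D=\lfloor\ell^{-3}\rfloor$. The unit ball of $\R^D$ contains $2^D$ points $z_a$ at mutual distances at least $1/2$. Let $z$ denote coordinates $2,\dots,D+1$ of $x$, and put
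\begin{align*}
f_a(x)=c_1\ell^3\,\chi(x_1/\ell)\,\psi(\|z-z_a\|^2).
\end{align*}
The derivatives of $z\mapsto\psi(\|z\|^2)$ of order at most three have operator norms bounded by an absolute constant. Hence $\nabla^2f_a$ is $Cc_1$-Lipschitz, and $\|\nabla^2f_a\|_1\le Cc_1(\ell+\ell^2+\ell^3D)\le Cc_1$. For a small absolute constant $c_1\le1$, all the $f_a$ belong to $\mathcal T$.

Take $\ell=3\eps/c_1$. For $\eps\le c$ and $n\ge\eps^{-3}$, we have $\ell\le1$ and $D+1\le n$. The sets $\{f_a\ne0\}$ are disjoint, and $\partial_1^2f_a=3\eps$ at the point $(0,z_a,0)$. Lemma \ref{lem:needle}, with $f_0=0$, gives $M\ge2^D/3\ge\exp(c\eps^{-3})$.
\end{proof}

\end{document}
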